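\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\mg}{\mathrm{mg}}
\newcommand{\E}{\mathbb{E}}

\title{\bf The Optimal Randomized Metric Distortion of \\ Centralized Obnoxious Voting is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
We study elections in which agents and {\em obnoxious} alternatives lie in an unknown metric space. Each agent ranks the alternatives from farthest to closest, and the winner should be as far from the agents as possible on average. When all rankings are collected in one place, the best distortion of a deterministic mechanism is known to be $3$. We prove that the best distortion of a {\em randomized} mechanism is exactly $2$. It is attained by tossing a fair coin between random dictatorship and a maximal lottery, although neither rule improves on $3$ alone. The corresponding problem for desirable alternatives is a well-known open question, for which the once conjectured value of $2$ is unattainable. For a fixed number $m \geq 2$ of obnoxious alternatives, we place the optimal distortion between $2-1/m$ and $2-1/(2m)$. Finally, for two-step distributed elections with $k$ groups and arbitrarily many alternatives, we show that the optimal distortion is $3-\Theta(1/k)$ when both steps may be randomized, whether the groups use rankings or exact distances.
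\end{abstract}

\section{Introduction} \label{sec:intro}
How much can randomization help a voting rule that sees only rankings? The theory of metric distortion has pursued this question for a decade in the case of {\em desirable} alternatives, where the agents want the winner to be close to them. The best deterministic rules approximate the optimal total distance within a factor of $3$~\citep{GHS20}. \citet{GKM17} conjectured that randomized rules can achieve a factor of $2$, but this turned out to be false~\citep{CR22,PS21}. The best bounds we are aware of place the answer between $2.1126$ and $2.1248$~\citep{CR22,CFH26}.

The question is just as natural when a community has to choose the site of a landfill or an incinerator, so that the agents want the winner to be {\em far} from them. \citet{Vou25} studied such {\em obnoxious} alternatives in general metric spaces. He proved that $3$ is again the optimal deterministic distortion of a centralized election, gave deterministic mechanisms for elections held in several groups, and left the power of randomization open. To our knowledge, no mechanism with distortion below $3$ was known for general metric spaces.

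We determine the optimal randomized distortion of centralized obnoxious voting: it is $2$. Thus the bound that fails for desirable alternatives is exactly right for obnoxious ones, and it is achieved by an equal mixture of two classical voting rules. We then use this result to analyze randomized elections with several groups.

\subsection{Our Model}
We use the model of \citet{Vou25} and allow randomization. An instance has a set $N$ of $n$ {\em agents}, a set $A$ of $m$ {\em alternatives}, and a distance function $d$ on $N \cup A$ that is nonnegative, symmetric, and obeys the triangle inequality. Distinct agents or alternatives may share a location. The {\em social welfare} of an alternative $x$ is
\begin{align*}
\SW(x) = \frac1n \sum_{i \in N} d(i,x).
\end{align*}
The factor $1/n$ is only a convenience and affects no ratio. A {\em lottery} is a probability distribution $p$ over $A$, and its welfare is $\SW(p) = \sum_{x} p_x \SW(x)$.

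Each agent $i$ has a strict ranking $\succ_i$ of $A$ that is consistent with $d$, meaning that $d(i,x) \geq d(i,y)$ whenever $x \succ_i y$. Ties in distance may be broken arbitrarily. We write $t_i$ for the alternative that $i$ ranks first, which is one of those farthest from her.

The agents are divided into a set $G$ of $k$ nonempty {\em groups}, and group $g$ has $n_g$ members. A mechanism has two steps, each of which may be randomized:
\begin{itemize}
\item[(1)] Each group $g$ selects a {\em representative} $r_g \in A$ without any information about the agents outside $g$. An {\em ordinal} mechanism uses the rankings of the members of $g$. A {\em full-information} mechanism uses their distances from all alternatives.
\item[(2)] One of the representatives is declared the winner, based on the list of representatives and the sizes of their groups.
\end{itemize}
The case $k=1$ is the usual {\em centralized} election, in which an ordinal mechanism simply maps the $n$ rankings to a lottery.

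The {\em distortion} of a mechanism is the smallest $\delta$ such that its winner $w$ satisfies
\begin{align*}
\max_{x \in A} \SW(x) \leq \delta \cdot \E[\SW(w)]
\end{align*}
in every instance and for all consistent rankings. The number of agents is unrestricted, and so is the number of alternatives unless we fix it explicitly.

\subsection{Our Contribution}
In Section~\ref{sec:centralized} we prove our main result: {\em the optimal distortion of centralized randomized ordinal mechanisms is exactly $2$}. The upper bound (Theorem~\ref{thm:main}) follows from the inequality
\begin{align} \label{eq:headline}
\max_{x \in A} \SW(x) \leq \SW(\text{random dictatorship}) + \SW(\text{maximal lottery}),
\end{align}
which we establish for every metric space and every maximal lottery. The lower bound (Theorem~\ref{thm:lower}) is $2-1/m$ for every $m \geq 2$, and needs only two agents in the Euclidean plane. A variant of our mechanism has distortion at most $2-1/(2m)$ (Theorem~\ref{thm:fixed-m}), so the optimum for $m$ alternatives is $2-\Theta(1/m)$. Both mechanisms run in polynomial time. They combine top choices with pairwise majority margins, and neither type of information is enough on its own to improve on $3$ (Theorem~\ref{thm:barriers}).

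The difficulty in proving \eqref{eq:headline} is that a maximal lottery beats or ties the optimal alternative only {\em on average}. Some alternatives in its support may lose to the optimum by a wide margin and have very low welfare. We analyze an alternative that loses to the optimum together with one that beats it, and show that slack in the triangle inequalities used for one of them pays for the error terms of the other (Lemma~\ref{lem:pair}). This gives a bound on the welfare loss that is {\em affine} in the majority margin, and can therefore be averaged over a lottery.

In Section~\ref{sec:distributed} we consider $k$ groups of arbitrary sizes. We give a randomized ordinal mechanism with distortion at most $3-1/(10k)$, and show that every randomized mechanism, even with full information, has distortion at least $3-6/(k+2)$ when $m$ is unrestricted. For comparison, the deterministic mechanisms of \citet{Vou25} guarantee $4\min\{m,k\}-1$ with rankings and $2\min\{m,k\}-1$ with full information.

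\subsection{Related Work}
Distortion was introduced by \citet{PR06}, and its metric version by \citet{ABE18}. For desirable alternatives, the optimal deterministic bound of $3$ is due to \citet{GHS20}, and \citet{KK22} obtained it with a simpler rule. Random dictatorship also has distortion $3$ in that setting~\citep{AP17,FFG16}. \citet{CRWW24} were the first to improve on $3$ by a constant. They mixed the maximal lotteries of \citet{Kre65} and \citet{Fis84} with a random dictatorship restricted to a weighted uncovered set. \citet{Fra26} and \citet{Ye26} reached $5/2$ with an equal mixture of a maximal lottery and a veto-based lottery, and \citet{Sha26} and \citet{CFH26} went further using generalizations of stable lotteries. The idea of mixing a maximal lottery with a dictatorship-like rule comes from this line of work. Our analysis is different, and does not use the biased metrics of \citet{CR22}, which describe the worst cases for cost minimization.

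For obnoxious alternatives, the closest work is that of \citet{Vou25}, discussed above. Earlier, \citet{FG22} studied the distortion of centralized obnoxious elections in Euclidean spaces when all alternatives lie on a line. \citet{CYZ13} studied obnoxious facility location on networks, where the agents report locations and the constraint is strategyproofness.

Distributed voting was introduced to the distortion literature by \citet{FMV20} and was studied for metric preferences by \citet{AFV22}. Randomized two-step mechanisms, including the idea of electing the representative of a random group, were considered by \citet{FV23} for normalized utilities and by \citet{AKN25} for desirable alternatives in a metric space.

\section{Centralized Mechanisms} \label{sec:centralized}
Throughout this section there is a single group, and all mechanisms are ordinal.

\subsection{Upper Bounds}
The {\em majority margin} of $x$ over $y$ is
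\begin{align*}
\mg(x,y) = \frac{|\{i : x \succ_i y\}| - |\{i : y \succ_i x\}|}{n},
\end{align*}
and for a lottery $p$ we let $\mg(x,p) = \sum_y p_y \, \mg(x,y)$. A lottery $p$ is {\em maximal} if $\mg(x,p) \leq 0$ for all $x \in A$. The matrix of margins is skew-symmetric, so it defines a zero-sum game of value $0$. Hence a maximal lottery exists by the minimax theorem, and one can be found by linear programming.

Our mechanism, {\sc Dictator-or-Lottery}, tosses a fair coin and returns either the top choice of a random agent or a sample from a maximal lottery (Mechanism~\ref{mech:coin}).

\begin{algorithm}[ht]
\caption{\sc Dictator-or-Lottery}
\label{mech:coin}
{\bf Input:} The rankings $(\succ_i)_{i \in N}$\;
{\bf Output:} An alternative $w$\;
Toss a fair coin\;
\eIf{heads}{
  Draw $i \in N$ uniformly at random and set $w \gets t_i$\;
}{
  Compute any maximal lottery $p$ and draw $w$ from $p$\;
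}
\end{algorithm}

\begin{theorem} \label{thm:main}
For $k=1$, {\sc Dictator-or-Lottery} has distortion at most $2$.
\end{theorem}

We prove the theorem through a sequence of lemmas, for which we need some notation. For sets $S,T \subseteq N$ and functions $\varphi$ of one agent and $\psi$ of two agents, let
\begin{align*}
\mu_S = \frac{|S|}{n}, \qquad
\varphi(S) = \frac1n \sum_{i \in S} \varphi(i), \qquad
\psi(S,T) = \frac{1}{n^2} \sum_{i \in S} \sum_{j \in T} \psi(i,j).
\end{align*}
In particular, $d(S,x) = \frac1n\sum_{i \in S} d(i,x)$ and $\SW(x) = d(N,x)$. Summing the triangle inequality over all ordered pairs in $S$ gives
\begin{align} \label{eq:inside}
d(S,S) \leq 2\mu_S \cdot d(S,x) \qquad \text{for every } x \in A.
\end{align}

Let $\RD(S) = \frac1n \sum_{i \in S} \SW(t_i)$. Then $\RD := \RD(N)$ is the expected welfare of random dictatorship. Let $h$ be an alternative of {\em minimum} welfare and let $H = \SW(h)$, so that
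\begin{align} \label{eq:hub}
\RD(S) \geq \mu_S H \qquad \text{for every } S \subseteq N.
\end{align}

Fix an optimal alternative $o$. For every alternative $w$, define
\begin{align*}
I_w = \{i \in N : o \succ_i w\}, \qquad J_w = N \setminus I_w, \qquad \alpha_w = \mu_{I_w}, \qquad L(w) = \SW(o) - \SW(w).
\end{align*}
We call $L(w)$ the {\em loss} of $w$. To prove \eqref{eq:headline}, we must show that the expected loss of a maximal lottery is at most $\RD$. Finally, for agents $i$ and $j$, define the {\em slack}
\begin{align*}
s(i,j) = d(i,j) + d(j,t_i) - d(i,o).
\end{align*}
It is nonnegative, because $d(i,o) \leq d(i,t_i) \leq d(i,j) + d(j,t_i)$. The first lemma records the two ways in which we use it.

\begin{lemma} \label{lem:slack}
Every alternative $w$ satisfies
\begin{align} \label{eq:loss}
L(w) \leq \RD(I_w) + d(I_w,I_w) + d(I_w,J_w) - d(I_w,w) - s(I_w,N).
\end{align}
Moreover, for every $\ell \in J_w$ and $j \in N$,
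\begin{align} \label{eq:exchange}
d(j,t_\ell) - d(j,w) \leq s(\ell,j).
\end{align}
\end{lemma}

\begin{proof}
Each agent in $J_w$ is at least as far from $w$ as from $o$, so $L(w) \leq d(I_w,o) - d(I_w,w)$. Summing the definition of the slack over $I_w \times N$ gives
\begin{align*}
d(I_w,o) = d(I_w,N) + \RD(I_w) - s(I_w,N),
\end{align*}
and \eqref{eq:loss} follows. For $\ell \in J_w$, we have
\begin{align*}
d(j,t_\ell) - s(\ell,j) = d(\ell,o) - d(\ell,j) \leq d(\ell,w) - d(\ell,j) \leq d(j,w),
\end{align*}
which is \eqref{eq:exchange}.
\end{proof}

We first consider an alternative $u$ that beats or ties $o$ in a majority vote. We bound the distances between $I_u$ and $J_u$ by passing through intermediate alternatives, one for each agent in $I_u$. These alternatives will be chosen later.

\begin{lemma} \label{lem:relay}
Let $u$ be an alternative with $\alpha_u \leq 1/2$, and let $a = 1-2\alpha_u$. For any alternatives $(y_j)_{j \in I_u}$,
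\begin{align*}
L(u) \leq \RD(I_u) + \frac1n \sum_{j \in I_u} \SW(y_j) + \frac{a}{n} \sum_{j \in I_u} \big( d(j,y_j) - d(j,u) \big).
\end{align*}
\end{lemma}

\begin{proof}
Write $I = I_u$, $J = J_u$ and $\alpha = \alpha_u$. Since $1-\alpha = a + \alpha$, for all $j \in I$ and $\ell \in J$ the triangle inequality gives
\begin{align*}
(1-\alpha)\, d(j,\ell) \leq a \big( d(j,y_j) + d(\ell,y_j) \big) + \frac1n \sum_{i \in I} \big( d(j,y_i) + d(\ell,y_i) \big).
\end{align*}
Summing over these pairs and dividing by $n^2$, we get
\begin{align*}
(1-\alpha)\, d(I,J)
&\leq \frac1n \sum_{j \in I} \Big( a(1-\alpha)\, d(j,y_j) + a\, d(J,y_j) + (1-\alpha)\, d(I,y_j) + \alpha\, d(J,y_j) \Big) \\
&= \frac{1-\alpha}{n} \sum_{j \in I} \Big( a\, d(j,y_j) + \SW(y_j) \Big).
\end{align*}
Also, $d(I,I) - d(I,u) \leq -a\, d(I,u)$ by \eqref{eq:inside}. Substituting both bounds into \eqref{eq:loss} and using $s \geq 0$ proves the lemma.
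\end{proof}

The next lemma shows that such an alternative has loss at most $\RD$. The factor $1-a/6$ is not needed for Theorem~\ref{thm:main}, but we will use it for fixed $m$.

\begin{lemma} \label{lem:single}
Let $u$ be an alternative with $\alpha_u \leq 1/2$, and let $a = 1-2\alpha_u$. Then $L(u) \leq (1-a/6)\, \RD$.
\end{lemma}

\begin{proof}
Write $I = I_u$, $J = J_u$ and $\alpha = \alpha_u$, and let $\tau$ be the average of $d(j,t_\ell)$ over all $(j,\ell) \in J \times J$. For $\ell \in J$, Lemma~\ref{lem:relay} with $y_j = t_\ell$ for all $j \in I$ gives
\begin{align*}
L(u) \leq \RD(I) + \alpha\, \SW(t_\ell) + a\, d(I,t_\ell) = \RD(I) + (1-\alpha)\, \SW(t_\ell) - a\, d(J,t_\ell).
\end{align*}
Averaging over $\ell \in J$, we obtain
\begin{align*}
L(u) \leq \RD(I) + \RD(J) - a(1-\alpha)\tau \leq \RD - a\tau/2.
\end{align*}
This proves the lemma when $\tau \geq \RD/3$.

Suppose now that $\tau < \RD/3$. For all $i,j,\ell \in J$,
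\begin{align*}
d(o,u) \leq d(\ell,o) + d(\ell,u) \leq 2\, d(\ell,t_\ell) \leq 2 \big( d(\ell,t_i) + d(j,t_i) + d(j,t_\ell) \big).
\end{align*}
Averaging over these triples gives $d(o,u) \leq 6\tau$. Therefore
\[
L(u) \leq d(I,o) - d(I,u) \leq \alpha\, d(o,u) \leq 2\alpha\, \RD = (1-a)\, \RD. \qedhere
\]
\end{proof}

An alternative $v$ that loses to $o$ in a majority vote can have loss greater than $\RD$. The following lemma, which is the main step of the proof, shows that in that case {\em every} alternative that beats $o$ has loss below $\RD$ by a proportional amount.

\begin{lemma} \label{lem:pair}
Let $v$ be an alternative with $\alpha_v > 1/2$, and let $b = 2\alpha_v - 1$. Then:
\begin{itemize}
\item[(i)] $L(v) \leq (1+b)\, \RD$.
\item[(ii)] For every alternative $u$ with $\alpha_u < 1/2$, and with $a = 1-2\alpha_u$,
\begin{align*}
\frac{L(v) - \RD}{b} \leq \frac{\RD - L(u)}{a}.
\end{align*}
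\end{itemize}
\end{lemma}

\begin{proof}
Write $\beta = \alpha_v$, and note that $0 < b \leq \beta$. For agents $i$ and $j$, let
\begin{align*}
c(i,j) = d(i,h) + d(j,h) - d(i,j) \geq 0.
\end{align*}
By \eqref{eq:inside}, $d(I_v,v) \geq d(I_v,I_v)/(2\beta)$. Since $1 - \frac{1}{2\beta} = \frac{b}{2\beta}$ and $b + 1 - \beta = \beta$, it follows that
\begin{align*}
&d(I_v,I_v) + d(I_v,J_v) - d(I_v,v) \\
&\qquad \leq \frac{b}{2\beta}\, d(I_v,I_v) + d(I_v,J_v) \\
&\qquad = b\, d(I_v,h) + (1-\beta)\, d(I_v,h) + \beta\, d(J_v,h) - \frac{b}{2\beta}\, c(I_v,I_v) - c(I_v,J_v) \\
&\qquad = \beta H - \frac{b}{2\beta}\, c(I_v,I_v) - c(I_v,J_v).
\end{align*}
By \eqref{eq:hub} applied to $J_v$, we have $\RD(I_v) \leq \RD - (1-\beta)H$. Thus \eqref{eq:loss} yields
\begin{align} \label{eq:v}
L(v) \leq \RD + bH - \frac{b}{2\beta}\, c(I_v,I_v) - c(I_v,J_v) - s(I_v,N).
\end{align}
As $c$ and $s$ are nonnegative and $H \leq \RD$, this proves (i).

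For (ii), write $\alpha = \alpha_u$ and consider the disjoint sets
\begin{align*}
X = I_u \cap I_v, \qquad Y = I_u \setminus I_v, \qquad Z = I_v \setminus I_u.
\end{align*}
We have $\mu_X + \mu_Y = \alpha < \beta = \mu_X + \mu_Z$, so $\mu_Z > \mu_Y \geq 0$. For $j \in I_u$, define
\begin{align*}
e(j) = d(j,h) - d(j,u), \qquad
\pi(j) =
\begin{cases}
(\mu_Z - \mu_Y)/\beta & \text{if } j \in X, \\
\mu_Z/\beta & \text{if } j \in Y.
\end{cases}
\end{align*}
Then $0 \leq \pi(j) \leq \mu_Z/\beta \leq 1$. Moreover, $1-\pi(j)$ equals $\alpha/\beta$ on $X$ and $\mu_X/\beta$ on $Y$. Let
\begin{align*}
\Phi = \frac1n \sum_{j \in I_u} \big(1-\pi(j)\big)\, e(j) = \frac{\alpha\, e(X) + \mu_X\, e(Y)}{\beta},
\qquad
\Psi = \frac{s(Z,I_u)}{\beta}.
\end{align*}
We will show that
\begin{align}
L(v) &\leq \RD + b\,(H - \Phi - \Psi), \label{eq:goal-v} \\
L(u) &\leq \RD - a\,(H - \Phi - \Psi). \label{eq:goal-u}
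\end{align}
These inequalities place $H - \Phi - \Psi$ between the two sides of (ii), and so complete the proof. We make no assumption on the signs of $e(j)$ and $\Phi$.

\medskip
\noindent
{\bf Proof of \eqref{eq:goal-v}.}
Since $d(i,j) \leq d(i,u) + d(j,u)$, we have $c(i,j) \geq e(i) + e(j)$ for all $i,j \in I_u$. Using $c \geq 0$, $X \subseteq I_v$, $Y \subseteq J_v$ and $b \leq \beta$, we obtain
\begin{align*}
\frac{b}{2\beta}\, c(I_v,I_v) + c(I_v,J_v)
&\geq \frac{b}{\beta} \Big( \frac12\, c(X,X) + c(X,Y) \Big) \\
&\geq \frac{b}{\beta} \Big( \mu_X\, e(X) + \mu_Y\, e(X) + \mu_X\, e(Y) \Big) = b\,\Phi.
\end{align*}
Since $s \geq 0$ and $Z \subseteq I_v$, we also have $s(I_v,N) \geq s(Z,I_u) = \beta\,\Psi \geq b\,\Psi$. Substituting into \eqref{eq:v} gives \eqref{eq:goal-v}.

\medskip
\noindent
{\bf Proof of \eqref{eq:goal-u}.}
We apply Lemma~\ref{lem:relay} to random alternatives $y_j$ and take expectations. With probability $\pi(j)$, let $y_j = t_\ell$ for a uniformly random $\ell \in Z$. Otherwise, let $y_j = h$.

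We have $\pi(I_u) \leq \alpha \mu_Z/\beta \leq \mu_Z$, and $\RD(Z)/\mu_Z \geq H$ by \eqref{eq:hub}. Hence
\begin{align*}
\RD(I_u) + \frac1n \sum_{j \in I_u} \E[\SW(y_j)]
&= \RD(I_u) + \alpha H + \pi(I_u) \Big( \frac{\RD(Z)}{\mu_Z} - H \Big) \\
&\leq \RD(I_u) + \RD(Z) + (\alpha - \mu_Z) H \\
&\leq \RD - (1 - \alpha - \mu_Z) H + (\alpha - \mu_Z) H \\
&= \RD - aH,
\end{align*}
where the last inequality is \eqref{eq:hub} applied to $N \setminus (I_u \cup Z)$.

Since $Z \subseteq J_u$, inequality \eqref{eq:exchange} holds with $w = u$ for every $\ell \in Z$. Together with $\pi(j) \leq \mu_Z/\beta$ and $s \geq 0$, this gives
\begin{align*}
\frac1n \sum_{j \in I_u} \E\big[ d(j,y_j) - d(j,u) \big]
\leq \Phi + \frac1n \sum_{j \in I_u} \frac{\pi(j)}{n \mu_Z} \sum_{\ell \in Z} s(\ell,j)
\leq \Phi + \Psi.
\end{align*}
Substituting the last two bounds into Lemma~\ref{lem:relay} gives \eqref{eq:goal-u}.
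\end{proof}

Lemmas~\ref{lem:single} and~\ref{lem:pair} combine into a bound that holds for all lotteries.

\begin{lemma} \label{lem:linear}
There is a number $\lambda \in [\RD/6, \RD]$ such that every lottery $p$ satisfies
\begin{align*}
\SW(o) \leq \SW(p) + (1-p_o)\, \RD + \lambda \cdot \mg(o,p).
\end{align*}
\end{lemma}

\begin{proof}
Let $\lambda$ be the maximum of $\RD/6$ and of all ratios $(L(v) - \RD)/(2\alpha_v - 1)$ with $\alpha_v > 1/2$. By Lemma~\ref{lem:pair}(i), $\lambda \leq \RD$. We claim that every alternative $w$ satisfies
\begin{align} \label{eq:affine}
L(w) \leq \RD + \lambda\, (2\alpha_w - 1).
\end{align}
If $\alpha_w > 1/2$, this holds by the definition of $\lambda$. If $\alpha_w = 1/2$, it is Lemma~\ref{lem:single}. If $\alpha_w < 1/2$, then Lemma~\ref{lem:single} and Lemma~\ref{lem:pair}(ii) show that each number in the maximum defining $\lambda$ is at most $(\RD - L(w))/(1-2\alpha_w)$, which again gives \eqref{eq:affine}.

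For $w \neq o$ we have $2\alpha_w - 1 = \mg(o,w)$, while $L(o) = \mg(o,o) = 0$. Multiplying \eqref{eq:affine} by $p_w$ and summing over $w \neq o$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the maximal lottery used by the mechanism. Since $\mg(o,p) \leq 0$ and $\lambda \geq 0$, Lemma~\ref{lem:linear} gives $\SW(o) \leq \SW(p) + \RD$. The right-hand side is twice the expected welfare of the mechanism.
\end{proof}

The proof above discarded the gain of $p_o \RD$ in Lemma~\ref{lem:linear}. For fixed $m$ we can keep part of it by replacing the maximal lottery with the following one.

\begin{lemma} \label{lem:smoothed}
Let $\varepsilon = 1/(2m)$. For any rankings, there is a lottery $p$ such that
\begin{align} \label{eq:smoothed}
\gamma \cdot \mg(x,p) \leq p_x - \varepsilon \qquad \text{for all } x \in A \text{ and } \gamma \in \{1/6,1\}.
\end{align}
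\end{lemma}

\begin{proof}
Consider the zero-sum game in which the minimizer chooses a lottery $p$, the maximizer chooses a pair $(x,\gamma)$, and the payoff is $\gamma \cdot \mg(x,p) - p_x$. By the minimax theorem, it suffices to answer every mixed strategy of the maximizer with a lottery whose expected payoff is at most $-\varepsilon$.

Given a mixed strategy $q$, let $q_x = q(x,1) + q(x,1/6)$ and $z_x = q(x,1) + q(x,1/6)/6$, so that $q_x/6 \leq z_x \leq q_x$. We answer with $p_x = z_x / \sum_y z_y$. By skew-symmetry, $\sum_x z_x\, \mg(x,p) = 0$, and so the expected payoff is $-\sum_x q_x p_x$. It remains to show that $\sum_x z_x (q_x - \varepsilon) \geq 0$.

The quantity $(z_x - q_x/6)(q_x - \varepsilon)$ is nonnegative if $q_x \geq \varepsilon$. Otherwise, it is at least $\frac56 q_x(q_x - \varepsilon) \geq -\frac56 \cdot \frac{\varepsilon^2}{4}$. Since $\sum_x q_x = 1$ and $\sum_x q_x^2 \geq 1/m$, we conclude that
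\[
\sum_x z_x (q_x - \varepsilon)
\geq \frac16 \Big( \sum_x q_x^2 - \varepsilon - \frac{5m\varepsilon^2}{4} \Big)
\geq \frac{1}{6m} \Big( 1 - \frac12 - \frac{5}{16} \Big) > 0. \qedhere
\]
\end{proof}

\begin{theorem} \label{thm:fixed-m}
For $k=1$, there is a polynomial-time randomized ordinal mechanism whose distortion on instances with $m$ alternatives is at most $2 - 1/(2m)$.
\end{theorem}

\begin{proof}
Let $\varepsilon = 1/(2m)$, and compute a lottery $p$ satisfying \eqref{eq:smoothed} by linear programming. With probability $1/(2-\varepsilon)$, draw the winner from $p$. Otherwise, use random dictatorship.

The number $\lambda$ in Lemma~\ref{lem:linear} is a convex combination of $\RD/6$ and $\RD$, so \eqref{eq:smoothed} implies $\lambda \cdot \mg(o,p) \leq (p_o - \varepsilon)\, \RD$. Therefore $\SW(o) \leq \SW(p) + (1-\varepsilon)\, \RD$, and the right-hand side is $2-\varepsilon$ times the expected welfare of the mechanism.
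\end{proof}

\subsection{Lower Bounds}
For desirable alternatives, a lower bound of $2$ arises already from two agents who disagree about two alternatives. For obnoxious alternatives, that example gives only $3/2$. The bound rises towards $2$ when the two agents have opposite rankings of many alternatives, because any one of these alternatives might be far from both agents.

\begin{theorem} \label{thm:lower}
For $k=1$ and every $m \geq 2$, each randomized ordinal mechanism has distortion at least $2 - 1/m$ on instances with $m$ alternatives. This holds even for two agents in the Euclidean plane.
\end{theorem}

\begin{proof}
Agent $1$ has ranking $x_1 \succ_1 \dots \succ_1 x_m$, and agent $2$ has the reverse ranking. Let $p_j$ be the probability that the mechanism chooses $x_j$, and let $\delta$ be its distortion, which we may assume to be finite. For each $j$ we describe a consistent placement in which $x_j$ is optimal.
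\begin{itemize}
\item For $1 < j < m$, take an equilateral triangle with side length $1$. Put agent $1$ and $x_{j+1},\dots,x_m$ at one vertex, agent $2$ and $x_1,\dots,x_{j-1}$ at another, and $x_j$ at the third. Agent $1$ is at distance $1$ from $x_1,\dots,x_j$ and at distance $0$ from the rest, which agrees with her ranking. The situation of agent $2$ is symmetric. We have $\SW(x_j) = 1$, and every other alternative has welfare $1/2$. Hence $1 + p_j \geq 2/\delta$.

\item For $j = 1$, use a line. Put $x_1$ at $0$, agent $2$ at $1$, and agent $1$ and all other alternatives at $2$. This is consistent with both rankings. We have $\SW(x_1) = 3/2$, and every other alternative has welfare $1/2$. Hence $1/2 + p_1 \geq 3/(2\delta)$. By symmetry, $1/2 + p_m \geq 3/(2\delta)$.
\end{itemize}
Adding these $m$ inequalities and using $\sum_j p_j = 1$, we get $m \geq (2m-1)/\delta$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:fixed-m} and~\ref{thm:lower} give our main result.

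\begin{corollary}
For $k=1$, the optimal distortion of randomized ordinal mechanisms is exactly $2$. On instances with $m \geq 2$ alternatives, it lies between $2 - 1/m$ and $2 - 1/(2m)$.
\end{corollary}

Random dictatorship uses only the top choices of the agents, and a maximal lottery uses only the majority margins. We next show that neither type of information suffices on its own. Similar barriers for desirable alternatives were found by \citet{GAX17} and \citet{GKM17}.

Here and in Section~\ref{sec:distributed} we use {\em $(1,3)$-metrics}, a standard construction in this literature. In such a metric, any two agents are at distance $2$, any two alternatives are at distance $2$, and each distance between an agent and an alternative is $1$ or $3$. The side lengths of every triangle are then $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so the triangle inequality holds.

\begin{theorem} \label{thm:barriers}
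For $k=1$ and unrestricted $m$, a randomized mechanism has distortion at least $3$ if its lottery depends only on the majority margins, or only on the top choices of the agents.
\end{theorem}

\begin{proof}
For two agents with opposite rankings, all margins are $0$. A mechanism of the first type therefore returns the same lottery for all such profiles. Name the alternatives so that $x_1$ has probability at most $1/m$, and use the placement for $j=1$ from the proof of Theorem~\ref{thm:lower}. The distortion is at least $3/(1+2/m)$, which tends to $3$.

For a mechanism of the second type, take $m = 2n$ and let the agents have distinct top choices. One of the other $n$ alternatives, say $o$, has probability at most $1/n$. Consider the $(1,3)$-metric in which each agent $i$ is at distance $3$ from exactly $t_i$ and $o$. Then $\SW(o) = 3$, and every other alternative has welfare at most $1 + 2/n$. The distortion is at least $3/(1+4/n)$, which tends to $3$.
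\end{proof}

\section{Distributed Mechanisms} \label{sec:distributed}
We now allow $k$ groups of arbitrary sizes. The upper bound below uses only rankings, while the lower bound holds even with full information.

\subsection{Upper Bounds}
The {\sc Proportional-Dictator-or-Lottery} mechanism runs our centralized mechanism in each group, and elects the representative of a group drawn with probability proportional to its size (Mechanism~\ref{mech:distributed}).

\begin{algorithm}[ht]
\caption{\sc Proportional-Dictator-or-Lottery}
\label{mech:distributed}
{\bf Input:} The groups $G$ and the rankings $(\succ_i)_{i \in N}$\;
{\bf Output:} An alternative $w$\;
\For{$g \in G$}{
  $r_g \gets$ {\sc Dictator-or-Lottery}$\big((\succ_i)_{i \in g}\big)$\;
}
Draw a group $g$ with probability $n_g/n$ and set $w \gets r_g$\;
\end{algorithm}

\begin{theorem} \label{thm:distributed-upper}
For $k$ groups, {\sc Proportional-Dictator-or-Lottery} has distortion at most $3 - 1/(10k)$.
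\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:centralized}, so $\mu_g = n_g/n$ and $o$ is an optimal alternative. Let $\Delta = d(N,N)$ be the average distance between two agents. For every $y \in N \cup A$, let $\sigma(y) = d(N,y) - \Delta/2$. This is nonnegative by the triangle inequality, as in \eqref{eq:inside}. Averaging $d(i,j) - d(j,y) \leq d(i,y) \leq d(i,j) + d(j,y)$ over $j \in N$ shows that, for every agent $i$,
\begin{align} \label{eq:sandwich}
\sigma(i) - \sigma(y) \leq d(i,y) \leq \sigma(i) + \sigma(y) + \Delta.
\end{align}
For each group $g$, define
\begin{align*}
\rho_g = \frac1n \sum_{i \in g} \sigma(i), \qquad \eta_g = \E[\sigma(r_g)], \qquad z_g = \max\{0, \mu_g \Delta - \rho_g\}.
\end{align*}
All three quantities are nonnegative, $\sum_g \rho_g = \Delta/2$, and the winner $w$ satisfies
\begin{align} \label{eq:value}
\E[\SW(w)] = \frac{\Delta}{2} + \sum_{g \in G} \mu_g \eta_g.
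\end{align}

We bound $d(g,o)$ in two ways. First, with probability $1/2$ the representative is chosen by random dictatorship in $g$, so $\frac1n \sum_{i \in g} \sigma(t_i) \leq 2\mu_g \eta_g$. By the upper bound in \eqref{eq:sandwich},
\begin{align} \label{eq:group-1}
d(g,o) \leq \frac1n \sum_{i \in g} d(i,t_i) \leq \rho_g + \mu_g \Delta + 2\mu_g \eta_g.
\end{align}
Second, by the lower bound in \eqref{eq:sandwich}, every alternative $y$ satisfies
\begin{align*}
d(g,y) = \SW(y) - d(N \setminus g, y)
\leq \frac{\Delta}{2} + \sigma(y) - \Big( \frac{\Delta}{2} - \rho_g \Big) + (1-\mu_g)\, \sigma(y)
\leq \rho_g + 2\sigma(y).
\end{align*}
Applying Theorem~\ref{thm:main} to the agents of $g$, we get
\begin{align} \label{eq:group-2}
d(g,o) \leq 2\, \E[d(g,r_g)] \leq 2\rho_g + 4\eta_g.
\end{align}

If $z_g > 0$, we combine \eqref{eq:group-1} and \eqref{eq:group-2} with weights $1 - \mu_g/5$ and $\mu_g/5$. If $z_g = 0$, we use \eqref{eq:group-1} alone. In both cases,
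\begin{align} \label{eq:group-3}
d(g,o) \leq \rho_g + \mu_g \Delta - \frac{\mu_g z_g}{5} + \frac{14}{5}\, \mu_g \eta_g.
\end{align}
We have $z_g \leq \mu_g \Delta$ and $\sum_g z_g \geq \sum_g (\mu_g\Delta - \rho_g) = \Delta/2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Delta \sum_{g \in G} \mu_g z_g \geq \sum_{g \in G} z_g^2 \geq \frac{\Delta^2}{4k}.
\end{align*}
Thus $\sum_g \mu_g z_g \geq \Delta/(4k)$, which also holds trivially when $\Delta = 0$. Summing \eqref{eq:group-3} over the groups gives
\begin{align*}
\SW(o) \leq \Big( 3 - \frac{1}{10k} \Big) \frac{\Delta}{2} + \frac{14}{5} \sum_{g \in G} \mu_g \eta_g.
\end{align*}
Since $14/5 \leq 3 - 1/(10k)$, comparing with \eqref{eq:value} completes the proof.
\end{proof}

\subsection{Lower Bounds}
A group cannot tell which of its best alternatives are also good for the other groups. This limitation alone forces the distortion towards $3$ as $k$ grows.

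\begin{theorem} \label{thm:distributed-lower}
For $k$ groups and unrestricted $m$, every randomized mechanism, ordinal or full-information, has distortion at least $3 - 6/(k+2)$. This holds even if the distances between alternatives are known.
\end{theorem}

\begin{proof}
Let each group consist of one agent, and let $m = kq + 1$ for a positive integer $q$. Choose uniformly at random a partition of $A$ into a single alternative $o$ and sets $B_1,\dots,B_k$ of size $q$. Consider the $(1,3)$-metric in which agent $i$ is at distance $3$ from exactly the alternatives in $S_i = B_i \cup \{o\}$. Ties in the rankings are broken according to a fixed order of $A$. Then $\SW(o) = 3$, and every other alternative has welfare $1 + 2/k$.

The information available to the group of agent $i$ is determined by $S_i$. Conditioned on $S_i$, the alternative $o$ is uniformly distributed in $S_i$, so this group selects $o$ with probability at most $1/(q+1)$. The winner must be a representative, and hence it equals $o$ with probability at most $k/(q+1)$. It follows that, for some partition, the expected welfare of the mechanism is at most
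\begin{align*}
1 + \frac2k + \frac{2k}{q+1}.
\end{align*}
Letting $q$ tend to infinity shows that the distortion is at least $3/(1+2/k) = 3 - 6/(k+2)$.
\end{proof}

A full-information mechanism can compute consistent rankings and then run Mechanism~\ref{mech:distributed}, so the last two theorems apply to both classes.

\begin{corollary}
For $k$ groups and unrestricted $m$, the optimal distortion of randomized mechanisms is $3 - \Theta(1/k)$, both with ordinal and with full information.
\end{corollary}

\section{Conclusion}
Randomization lowers the optimal distortion of centralized obnoxious voting from $3$ to exactly $2$, and a fair coin between two classical rules is enough to get there. With $k$ groups and randomization in both steps, the optimal distortion is $3-\Theta(1/k)$. Our bounds do not determine the constants in the lower-order terms. In particular, we do not know whether $2-1/m$ is achievable in the centralized setting for every $m$. It would also be useful to know how much a centralized mechanism gains from knowing the distances between alternatives, since the proof of Theorem~\ref{thm:lower} relies on hiding them, and whether an inequality like \eqref{eq:headline} holds when several obnoxious alternatives must be chosen together.

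\end{document}
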